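# The Value of "Useless" Features in Clustering Two Gaussians with a Sparse Mean Difference

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Feature screening is a standard first step in clustering high-dimensional data. The IF-PCA procedure of [12] keeps the features whose marginal distributions look non-normal, and it is designed for a diagonal covariance matrix. [5] points out that, under a general covariance matrix, features with equal class means can still improve Fisher's rule, and asks for a method that screens on both means and covariances. The comparison in [5] is essentially between two oracle rules. It leaves open how much of the gap between them can be recovered from data.

This paper answers that question for two equally weighted components. The model is

$$X_i=\bar\mu+y_i\theta+Z_i,\qquad Z_i\overset{i.i.d.}{\sim}N_p(0,\Sigma),\qquad i=1,\dots,n,\tag{1}$$

where the labels $y_i$ are independent uniform signs and $\bar\mu,\theta,\Sigma$ are unknown. For fixed $0\le b<a$, let $\Theta(s,a,b)$ be the set of parameters with $\Sigma\succ0$ such that

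$$\theta^\top\Sigma^{-1}\theta=a,\qquad \theta_S^\top\Sigma_{SS}^{-1}\theta_S\ge b\quad\text{for some }S\supseteq\operatorname{supp}(\theta)\text{ with }|S|\le s.$$

Fisher's rule has error $\Phi(-\sqrt a)$ on all features, and error at most $\Phi(-\sqrt b)$ on the useful features $S$. Nothing else is assumed about $\Sigma$. The minimax clustering error is

$$\mathcal R_n=\inf_{\hat y}\sup_{\Theta(s,a,b)}\mathbb E[\operatorname{Err}(\hat y,y)],\qquad \operatorname{Err}(\hat y,y)=\min_{\varsigma=\pm1}\frac1n\sum_{i=1}^n1\{\varsigma\hat y_i\ne y_i\},$$

where $\hat y$ may be randomized and may depend on $(s,a,b)$.

We find the limit of $\mathcal R_n$ when $p/n\to\gamma$ and $s\log(ep/s)=o(n)$. The whole gap can be recovered if $\gamma=0$. In the worst case none of it can be recovered if $\gamma\ge1$. For all but countably many $\gamma\in(0,1)$, the limit is $\Phi(-\sqrt{r^*})$, where $r^*\in(b,a)$ minimizes an explicit function of one variable. For large $a$ this limit is discontinuous in $\gamma$.

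We also give a polynomial-time method that screens regression residuals instead of features. It requires $0<\gamma<1$ and two $\ell_1$ bounds, which allow $s$ up to nearly $n^{1/4}$. Under these bounds it attains the exact minimax limit for all $a,b$ whenever $\gamma\le1/4$.

Earlier work treats the two ends of this range or imposes more structure. [6, 7] attain the oracle error rate when $p\ll n$, and the efficient method in [7], which does not use sparsity, needs about $p^2$ samples. [1, 4] allow $p\gg n$ but assume that $\Sigma^{-1}\theta$ is sparse, whereas here it may be dense. The closest lower bounds are in [11, 18]. [18] shows that detection in terms of the Mahalanobis distance degenerates in high dimension. [11] shows that, for $p\gg n$ and diverging separation, unknown covariances rule out the oracle error exponent. These results do not give the exact error, the threshold $\gamma=1$, or the behavior below it.

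The rest of the paper has three parts. Section 2 derives the minimax error by reducing (1) to a random projection model, Section 3 analyzes that model, and Section 4 presents the polynomial-time method.

We write $\Omega=\Sigma^{-1}$, $\Lambda=\Sigma+\theta\theta^\top$, $\|v\|_M^2=v^\top Mv$ and $\operatorname{snr}(w)=(w^\top\theta)^2/\|w\|_\Sigma^2$. The symbol $N$ denotes a standard normal variable, and $\mathsf H,\mathsf I$ denote entropy and mutual information. "Whp" means with probability tending to one. A sequence $T_n$ *converges exponentially* to $t$ if $\mathbb P(|T_n-t|>\eta)$ is exponentially small in $n$ for each $\eta>0$.

## 2 The Minimax Clustering Error

Let $I(r)=r-\mathbb E\log\cosh(r+\sqrt rN)$ be the mutual information between $y_1$ and $\sqrt r\,y_1+N$. Recall from [9] that the minimum mean squared error in this channel satisfies

$$\operatorname{mmse}(r)=2I'(r)\le\frac1{1+r},\qquad \operatorname{mmse}'(r)=-\mathbb E\operatorname{sech}^4(r+\sqrt rN).$$

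For $0<\gamma<1$, put $\alpha=1-\gamma$ and $r_0=\gamma ab/(a-\alpha b)$, and define

$$\Psi(r)=2I(r)-\alpha\log(r-r_0)-\gamma\log(a-r),\qquad r_0<r<a.\tag{2}$$

We call $(\gamma,b)$ *regular* if $\Psi$ has a unique minimizer, which is then denoted by $r^*$.

**Theorem 1** *Fix $0\le b<a$. Suppose that $p/n\to\gamma\in[0,\infty]$, $1\le s\le p$ and $s\log(ep/s)=o(n)$. Then*

$$\lim_{n\to\infty}\mathcal R_n=\begin{cases}\Phi(-\sqrt a),&\gamma=0,\\ \Phi(-\sqrt{r^*}),&0<\gamma<1\text{ and }(\gamma,b)\text{ is regular},\\ \Phi(-\sqrt b),&\gamma\ge1.\end{cases}$$

*If $0<\gamma<1$ and $(\gamma,b)$ is not regular, the limit points of $\mathcal R_n$ lie between the values given by the largest and the smallest minimizer of $\Psi$.*

The following lemma describes the limit.

**Lemma 1**

*(a) Every critical point $r$ of $\Psi$ lies in $(b,\alpha a+\gamma r_0)$, and $a-r=O(\gamma)$ as $\gamma\to0$, uniformly in $b$.*

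*(b) For each $b$, the minimizers are nonincreasing in $\gamma$, and all but countably many $\gamma$ are regular. As $(\gamma',b')\to(\gamma,b)$, minimizers for $(\gamma',b')$ accumulate only at minimizers for $(\gamma,b)$.*

*(c) If $\gamma\le1/4$, then $\Psi$ is strictly convex.*

*(d) Fix $b$. For all large $a$, $r^*$ has a jump as a function of $\gamma$. Let $x_c=2(\log2-I(b))$. If $a\to\infty$ and $\alpha\log a\to x<\infty$, the minimizers tend to $b$ when $x<x_c$ and to $\infty$ when $x>x_c$.*

*Proof:* We have $\Psi'=\operatorname{mmse}-D$, where

$$D(r)=\frac{\alpha}{r-r_0}-\frac{\gamma}{a-r}=\frac1{a-r}\Big[\frac{\alpha a(a-b)}{a(r-b)+\alpha b(a-r)}-1\Big].$$

(a) If $b>0$, then $rD(r)$ is decreasing and equals $1$ at $b$, so $\Psi'<0$ on $(r_0,b]$. Also $D\le0$ for $r\ge\alpha a+\gamma r_0$. At a critical point, $\gamma/(a-r)\ge\alpha/r-1/(1+r)$. For small $\gamma$ this is at least $(\alpha-\gamma a)/(a+a^2)$.

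(b) The second expression for $D$ shows that $\Psi'$ is strictly increasing in $\gamma$ on $(b,a)$. So if $\gamma<\gamma'$, no minimizer for $\gamma'$ exceeds a minimizer for $\gamma$. The intervals spanned by the minimizers therefore have disjoint interiors, and only countably many are nontrivial. The last claim follows because $\Psi$ is jointly continuous and diverges at the endpoints, locally uniformly in the parameters.

(c) A change of measure gives

$$-\operatorname{mmse}'(r)=e^{-r/2}\,\mathbb E\operatorname{sech}^3(\sqrt rN)\le e^{-r/2}\sqrt{\pi/(8r)}<0.73/r^2,$$

while $-D'(r)\ge\alpha/r^2$.

(d) Suppose every $\gamma$ is regular. By (a) and (b), $r^*$ is continuous and takes the value $\rho=b+1$. At that $\gamma$ we have $\alpha\ge\operatorname{mmse}(\rho)$. For large $a$ this gives the contradiction

$$\Psi\big(\tfrac{a+\rho}2\big)-\Psi(\rho)\le3\log2-\operatorname{mmse}(\rho)\log\frac a{2\rho}<0.$$

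So some $\gamma$ is not regular, and $r^*$ jumps there by (b).

Next let $\tilde\Psi=\Psi+\gamma\log a$. Evaluating at $b+1/\log a$ and at $a/\log a$ gives $\min\tilde\Psi\le\min\{2I(b),2\log2-x\}+o(1)$. On the other hand, $\tilde\Psi(r)\ge2I(r)-\alpha\log r$. This is at least $2I(\rho)-o(1)$ if $r$ tends to a finite limit $\rho$, and at least $2\log2-x-o(1)$ if $r\to\infty$. Comparing the bounds proves the claim. ∎

Part (d) is an all-or-nothing statement. When the useless features are very informative, they begin to help only when $(n-p)\log a$ exceeds twice the label entropy left after screening. Past that point they remove almost all errors.

We now describe the reduction. Suppose for the moment that $p<n$, $b>0$, and the data matrix is $X=y\theta^\top+Z$. Suppose also that we are given $\theta$ and a vector $w$ with $w^\top\theta=1$ and $\|w\|_\Sigma^2=1/b$. Put $\sigma^2=1/a$ and $\tau^2=1/b-1/a$. Then $w=\Omega\theta/a+\beta$ with $\beta\in\theta^\perp$ and $\|\beta\|_\Sigma=\tau$, and

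$$Y:=Xw=W+u,\qquad W=X\Omega\theta/a=y+\sigma z,\qquad u=X\beta\in V:=X\theta^\perp.\tag{3}$$

Here $z\sim N(0,I_n)$. In a $\Sigma$-orthonormal basis of $\theta^\perp$, the matrix $X$ acts as a standard Gaussian $n\times q$ matrix independent of $(y,z)$, where $q=p-1$. The projection $P$ onto $V$ is therefore uniformly distributed. We write $P^\perp=I_n-P$.

In the *projection model* we observe $(P,Y)$, where $P$ is a uniformly distributed projection of rank $q$ and $Y=W+u$. The pair $(P,u)$ is independent of $(y,z)$, and $u\mid P\sim N(0,cP)$ with $c=\tau^2/\gamma$.

Put $\lambda_0=1/c$, so that $r_0=1/(\sigma^2+c)$. We parametrize $r\in(r_0,a)$ by $\ell>0$ or by $t\in(0,1)$ through

$$\frac1r=\frac1a+\frac1{\lambda_0+\ell},\qquad r=ta+(1-t)r_0,\qquad t=\frac{\ell}{a+\lambda_0+\ell}.\tag{4}$$

Let $\ell^*,t^*$ correspond to $r^*$, and let $\operatorname{kl}$ be the Bernoulli relative entropy. Up to additive constants,

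$$\Psi(r)=2I(r)+\operatorname{kl}(\alpha\|t)=2\,\mathsf I\big(W_1;\sqrt{\lambda_0+\ell}\,W_1+N\big)-\alpha\log\ell.\tag{5}$$

Both (4) and (5) remain valid for $b=0$ with $\lambda_0=0$. The next theorem is proved in Section 3.

**Theorem 2** *In the projection model, let $q/n\to\gamma\in(0,1)$ and $b>0$, and let $(\gamma,b)$ be regular.*

*(a) Every procedure based on $(P,Y)$ satisfies $\liminf\mathbb E[\operatorname{Err}(\hat y,y)]\ge\Phi(-\sqrt{r^*})$.*

*(b) For $\hat u=\mathbb E[u\mid P,Y]$, both $\hat u^\top u/n$ and $\|\hat u\|^2/n$ converge exponentially to $\tau^2-\alpha/\ell^*$.*

The law of $u$ is that given by Zellner's $g$-prior [19]. That prior depends on the data, so it does not by itself give a minimax bound. Step 1 below realizes it by a prior on $\Sigma$, using the classical Hunt–Stein device for the triangular group. The shrinkage in Step 2 is an unsupervised counterpart of the James–Stein prediction rule studied in [8].

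*Proof of Theorem 1:* The proof is divided into four steps.

**Step 1.** The lower bound.

Suppose first that the parameters are known. The labels are independent given the data, so

$$|\hat y^\top y|/n\le n^{-1}\sum_i|\mathbb E[y_i\mid X_i]|+o_P(1).$$

This gives $\liminf\mathcal R_n\ge\Phi(-\sqrt a)$, which covers $\gamma=0$.

For $\gamma>0$, take a regular pair $(\gamma',b')$ with $\gamma'<\min(\gamma,1)$ and $b<b'<a$. Let $c$ correspond to this pair and let $q=\lfloor\gamma'n\rfloor$. Let $G=QR$ be the QR decomposition of a standard Gaussian $n\times q$ matrix. The frame $Q$ is uniform, and $Q$ and the entries of $R$ are independent, with $R_{jj}\sim\chi_{n-j+1}$ and $R_{jl}\sim N(0,1)$ for $l>j$.

Independently of $G$, define $\beta\in\mathbb R^q$ backwards by

$$\beta_j=\Big(c-\sum_{l>j}\beta_l^2\Big)^{1/2}\omega_j,\qquad j=q,\dots,1,$$

where $\omega_j$ is the first coordinate of an independent uniform unit vector in $\mathbb R^{n-j+1}$. Then $R_{jj}\omega_j\sim N(0,1)$. Given the later rows of $R$ and the later coordinates of $\beta$, the variable $(R\beta)_j$ is therefore $N(0,c)$.

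Hence $R\beta\sim N(0,cI_q)$, and $G\beta\mid Q\sim N(0,cQQ^\top)$. Since $\|G\beta\|^2/\|\beta\|^2\sim\chi^2_n$, we also have $\|\beta\|^2\to\gamma'c=1/b'-1/a$ in probability.

Let the first column of the data be $Y=y+\sigma z+G\beta$. Let the next $q$ columns be $GB$, where $B$ is upper triangular with positive diagonal, and let the remaining columns be independent noise. Given $(\beta,B)$, this is model (1) with $\theta=e_1$, $\theta^\top\Omega\theta=a$ and $\Sigma_{11}=\sigma^2+\|\beta\|^2$. So the parameter lies in $\Theta(1,a,b)$ whp. The informative data are equivalent to $(Y,Q,RB)$.

It remains to hide $R$. Let row $j$ of $B$ be $d_j(e_j+\sum_{l>j}v_{jl}e_l)$. Here $\log d_j$ is uniform on $[0,\log k]$, $v_{jl}$ is uniform on $[-k^{2(q-j)},k^{2(q-j)}]$, and all these variables are independent of each other and of the rest.

Fix $R$ and the rows of $B$ after row $j$. Passing from $B$ to $RB$ shifts $\log d_j$ by a constant and each $v_{jl}$ by $O(k^{2(q-j)-1})$. Thus the total variation distance between the laws of $RB$ and $B$ tends to zero as $k\to\infty$. By dominated convergence, for each $n$ we may replace $RB$ by an independent matrix at an arbitrarily small cost in total variation.

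What remains is the projection model, since $Q$ is independent of $(y,Y)$ given $P=QQ^\top$. Now apply Theorem 2(a), and let $\gamma'\uparrow\min(\gamma,1)$ and $b'\downarrow b$. Lemma 1(a) and (b) give the stated lower bounds.

**Step 2.** Two oracle directions.

Let $(\gamma,b)$ be regular with $b>0$, and return to the setting of (3). Let $\hat u\in V$ be the function of $(P,Y)$ in Theorem 2. Define $\hat w$ by

$$X\hat w=Y-h\hat u,\qquad h=\ell^*/(\lambda_0+\ell^*).\tag{6}$$

Then $\hat w^\top\theta=1$. We claim that $\|\hat w\|_\Sigma^2\to1/r^*$. All limits in this step are exponential, at rates that do not depend on $(\theta,\Sigma,w)$.

The law of $(V,u)$ is rotation invariant. It differs from that in the projection model only in that $\|u\|^2$ is $\tau^2\chi_n^2$ instead of $c\chi_q^2$. The ratio of these two densities is maximal at $n\tau^2(1+o(1))$, where it is $e^{o(n)}$. So Theorem 2(b) continues to hold.

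Put $\mathcal E=\alpha/\ell^*$ and $k=1-\mathcal E/\tau^2$. Choose the basis of $\theta^\perp$ so that $\beta=\tau e_1$, and write $G=(g,G_2)$ for the action of $X$. Define $\hat\beta$ by $G\hat\beta=\hat u$, and let $\Pi$ project onto $g^\perp$. Since $u=\tau g$, we have $\|\Pi\hat u\|^2/n\to k\mathcal E$.

Given $(W,g,V)$, the vector $\hat u$ is fixed, and $\Pi G_2$ is a standard Gaussian $(n-1)\times(q-1)$ matrix conditioned on its range. The inverse Wishart law gives

$$\|\hat\beta_{-1}\|^2\overset d=\|\Pi\hat u\|^2/\chi^2_{n-q+1}\to k\mathcal E/\alpha .$$

The row $g^\top G_2/\|g\|$ is standard normal and independent of $(W,g,\Pi G_2)$. Hence $\hat\beta_1=g^\top(\hat u-G_2\hat\beta_{-1})/\|g\|^2\to k\tau$. Since $k\ell^*=\lambda_0+\ell^*-\tau^{-2}$,

$$\|\hat w\|_\Sigma^2-\frac1a=\|\beta-h\hat\beta\|^2\to\tau^2(1-hk)^2+\frac{h^2k}{\ell^*}=\frac1{\lambda_0+\ell^*},$$

as claimed.

A second oracle will handle the class with $b=0$. It is given $\theta$ and a vector $g^\circ=W/\sqrt c+g'$, where $g'\sim N(0,I_n)$ is independent of the data. For any $w$ with $w^\top\theta=1$, set

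$$Y^\circ=P^\perp Xw+\sqrt c\,Pg^\circ,\qquad X\hat w=Y^\circ-\hat u(P,Y^\circ).\tag{7}$$

Then $Y^\circ=W+u^\circ$ with $u^\circ=\sqrt cPg'$, which is exactly the projection model. Again $\hat w^\top\theta=1$. Conditioning on $(W,V,u^\circ)$ gives

$$\|\hat w\|_\Sigma^2-1/a\overset d=\|u^\circ-\hat u\|^2/\chi^2_{n-q+1}\to1/\ell^*.$$

**Step 3.** A list of candidate directions.

Let $p/n\to\gamma\in(0,1)$, $s=o(n)$ and $\delta,\eta>0$. We distinguish two cases.

- If $b>0$, assume that $(\gamma,b)$ is regular and put $\bar r=r^*$.
- If $b=0$, assume that some $b'>0$ makes $(\gamma,b')$ regular with $c>4(1+\sigma^2)/\delta$. Use the constants of this pair and put $1/\bar r=1/a+1/\ell^*$.

From observations $X_0,\dots,X_n$ we construct $\lceil e^{\delta n}\rceil$ vectors such that, whp and uniformly over $\Theta(s,a,b)$, one of them has $\operatorname{snr}\ge\bar r-\eta$.

First center the data. With $\pi_0=(n+1)^{-1/2}$ and $\pi_j=(1-\pi_0)/n$ for $j\ge1$, let $X$ have rows $X_i-\sum_{j=0}^n\pi_jX_j$, $1\le i\le n$. A covariance computation shows that

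$$X=(y-\bar y1_n)\theta^\top+Z,\qquad \bar y=\textstyle\sum_j\pi_jy_j=O_P(n^{-1/2}),\tag{8}$$

where $Z$ has i.i.d. $N(0,\Sigma)$ rows independent of the labels.

Let $\hat\Lambda=X^\top X/n$. After whitening and rotating, $X$ consists of $p-1$ standard Gaussian columns and one independent column of length of order $\sqrt n$. Rotation invariance and the Bai–Yin law give, whp,

$$C^{-1}\Sigma\preceq\hat\Lambda\preceq C\Sigma.\tag{9}$$

Each candidate is drawn independently as follows. Choose a uniform set $\tilde S$ of $s+1$ features. For a large constant $C_0$, draw $\tilde\theta$ and $\tilde w$ uniformly from

$$\{v\in\mathbb R^{\tilde S}:\|v\|_{\hat\Lambda^{-1}}\le C_0\}\quad\text{and}\quad\{v\in\mathbb R^{\tilde S}:\|v\|_{\hat\Lambda}\le C_0\},$$

respectively, and rescale $\tilde w$ so that $\tilde w^\top\tilde\theta=1$. If $b>0$, compute (6) from $(\tilde\theta,\tilde w)$. If $b=0$, compute (7) from $\tilde\theta$ and a fresh $g^\circ\sim N(0,I_n)$.

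Suppose $b>0$, and fix $\tilde S\supseteq S$. There is $w\in\mathbb R^{\tilde S}$ with $w^\top\theta=1$ and $\|w\|_\Sigma^2=1/b$. Indeed, normalize $\Sigma_{SS}^{-1}\theta_S$ and add a suitable element of $\mathbb R^{\tilde S}\cap\theta^\perp$.

Fix a pair that, before rescaling, satisfies $\|\tilde\theta-\theta\|_\Omega\le\epsilon$ and $\|\tilde w-w\|_\Sigma\le\epsilon$. Define

$$M=I_p+(\tilde\theta-\theta)w^\top+\tilde\theta v^\top,\qquad v=w-\tilde w-w\,(\tilde\theta-\theta)^\top\tilde w.$$

Then $M\theta=\tilde\theta$ and $M^\top\tilde w=w$. So Step 2 applies exactly under the law $\tilde{\mathbb P}$ with parameters $(0,\tilde\theta,M\Sigma M^\top)$.

The matrix $\Sigma^{-1/2}(M-I_p)\Sigma^{1/2}$ has rank at most two and norm $O(\epsilon)$. Conditioning on the labels and applying Cauchy–Schwarz to the Gaussian likelihood ratio, we get for every event $E$

$$\mathbb P(E,\ |\bar y|\le\epsilon)\le e^{C\epsilon^2n}\,\tilde{\mathbb P}(E)^{1/2}.\tag{10}$$

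The values of $\operatorname{snr}$ in the two models differ by $O(\epsilon)$. Since the convergence in Step 2 is exponential, a small fixed $\epsilon$ makes each such pair succeed whp.

By Fubini's theorem and Markov's inequality, whp at least half of the product of the two $\epsilon$-balls succeeds. By (9), each candidate then succeeds with conditional probability at least

$$\tfrac12\binom p{s+1}^{-1}(\epsilon/C)^{2s+2}=e^{-o(n)}.$$

Suppose $b=0$, and use $M$ with $w=\Omega\theta/a$ and $v=0$. By (10), a fixed $\tilde\theta$ in the $\epsilon$-ball succeeds whp if $g^\circ$ is drawn from $N(\mu^\circ,I_n)$, where $\mu^\circ=XM^{-\top}w/\sqrt c$. Whp $\|\mu^\circ\|^2\le\delta n/2$.

By Cauchy–Schwarz, a set of $N(\mu^\circ,I_n)$-measure at least $1/2$ has $N(0,I_n)$-measure at least $e^{-\|\mu^\circ\|^2}/4$. So whp each candidate succeeds with conditional probability at least $e^{-\delta n/2-o(n)}$. In both cases the list contains a successful vector whp.

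**Step 4.** Selection by the Kolmogorov–Smirnov score.

Let $\psi(r)$ be the Kolmogorov distance from the law of $\sqrt r\,y_1+N$ to the nearest normal law. This function is continuous and vanishes only at $0$. It is also strictly increasing. Indeed, lowering $r$ amounts, up to scale, to a Gaussian convolution, which strictly reduces the supremum norm of a nonzero continuous function vanishing at infinity.

Let $\gamma<1$, and split the sample into $J$ blocks of nearly equal size. Reserve two blocks and label them arbitrarily. For each remaining block, run Step 3 on the other $J-3$ unreserved blocks. By appending pure noise features, we can give this training sample any limiting aspect ratio $\gamma'\in(\gamma/(1-3/J),1)$.

For each candidate $w$, compute on the first reserved block the Kolmogorov distance from the empirical law of $w^\top X_i$ to the normal family. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, whp all the empirical distribution functions are within $2\sqrt{J\delta}$ of the true ones. Every score is then within this distance of $\psi(\operatorname{snr}(w))$.

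For small $\delta$, the candidate with the largest score therefore has $\operatorname{snr}\ge\bar r-2\eta$. Threshold it at its empirical median. Up to sign, this rule has error at most $\Phi(-\sqrt{\bar r-2\eta})+\eta$ on the block that was left out.

The signs are aligned on the second reserved block. For two selected vectors $w_1,w_2$, the joint cumulant of $(w_1^\top X_i,w_1^\top X_i,w_1^\top X_i,w_2^\top X_i)$ is $-2(w_1^\top\theta)^3(w_2^\top\theta)$. After standardization it is bounded away from zero, so its empirical version has the correct sign whp.

We choose $\eta$ small, then $J$ large, then $\delta$ small, and finally a regular pair close to $(\gamma,b)$ as required in Step 3. By Lemma 1, $\bar r$ can be made arbitrarily close to the set of minimizers of $\Psi$, or to $a$ when $\gamma=0$. This proves the upper bounds for $\gamma<1$.

For $\gamma\ge1$, take all nonzero $s$-sparse vectors as candidates and use one reserved block. Half-spaces with $s$-sparse normals cut $n$ points in at most $\binom ps(en/(s+1))^{s+1}=e^{o(n)}$ ways. By the Vapnik–Chervonenkis inequality, the empirical distribution functions converge uniformly. The selected vector thus has $\operatorname{snr}\ge b-o_P(1)$, and letting $J\to\infty$ completes the proof. ∎

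## 3 The Projection Model

We use one result on Gaussian linear models. Let $A$ be $m\times n$ with i.i.d. $N(0,1/n)$ entries, where $m/n\to\alpha$. Let $x$ have i.i.d. nondegenerate entries with all moments finite, let $N_m\sim N(0,I_m)$, and let $\kappa>0$. Theorem 1 of [2], specialized to the linear channel, states that

$$\frac1n\mathsf I(x;Ax+\sqrt\kappa N_m\mid A)\to\min_{\ell>0}\big\{\mathsf I(x_1;\sqrt\ell\,x_1+N)+\operatorname{pen}(\ell)\big\},\tag{11}$$

where $\operatorname{pen}(\ell)=\frac\alpha2\big(\frac{\ell\kappa}\alpha-1-\log\frac{\ell\kappa}\alpha\big)$. This formula goes back to [17], and the form used here appears in [15]. We need it with side information.

**Lemma 2** *Let the pairs $(x_i,U_i)$ be i.i.d. and independent of $(A,N_m)$, with $\mathsf I(x_1;U_1)<\infty$. Then (11) holds with the left side conditioned also on $U$, and the scalar information conditioned on $U_1$.*

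*Proof:* First let $U_1\in\{1,\dots,k\}$. Apply (11) to $x+KU$ for a large constant $K$, and let $O$ be the output. The information on the left is

$$\mathsf I(U;O\mid A)+\mathsf I(x;Ax+\sqrt\kappa N_m\mid A,U).$$

Let $\hat U$ minimize $\|O-KAU'\|$ over $U'\in\{1,\dots,k\}^n$. Whp $\|A(\hat U-U)\|^2\le Cn/K^2$. If $U'$ differs from $U$ in at least $\epsilon n$ places, then $\|A(U'-U)\|^2$ stochastically dominates $\epsilon\chi_m^2$. Such a $U'$ meets the last bound with probability at most $(C'/(\epsilon K^2))^{m/2}$. A union bound and Fano's inequality show that $\mathsf I(U;O\mid A)/n\to\mathsf H(U_1)$ as $n\to\infty$ and then $K\to\infty$.

The scalar information splits in the same way. Its first term tends to $\mathsf H(U_1)$ as $K\to\infty$, uniformly for $\ell$ bounded away from zero. Small $\ell$ is irrelevant because $\operatorname{pen}(\ell)\to\infty$. Cancelling $\mathsf H(U_1)$ proves the finite case.

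In general, replace $U_i$ by a finite-valued function $U_i'$ of $U_i$. This changes each side by at most $\mathsf I(x_1;U_1)-\mathsf I(x_1;U_1')$, which can be made arbitrarily small. ∎

The entropy formula below is an instance of the replica prediction for rotationally invariant designs [16]. Here it follows from the Gaussian case. Perturbing by a small fraction of side observations, as in Step 2, is a standard device; see [14].

*Proof of Theorem 2:* The proof is divided into three steps.

**Step 1.** The conditional entropy of the labels.

Let $T_i$ be obtained by passing each $y_i$ independently through a fixed channel with finitely many outputs. Put $H_T(r)=\mathsf H(y_1\mid\sqrt r\,y_1+N,T_1)$. We show that

$$\frac1n\mathsf H(y\mid P,Y,T)\to\max_{0<t<1}\Big\{H_T\big(ta+(1-t)r_0\big)-\tfrac12\operatorname{kl}(\alpha\|t)\Big\}.\tag{12}$$

This step holds for every $c>0$ and does not use regularity.

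Let $m=n-q$. Given $P$, draw $A$ from the Gaussian law conditioned on $\ker A=V$. Put $U=Y+\sqrt c\,P^\perp g$ with a fresh $g\sim N(0,I_n)$. Then $A$ is Gaussian, $U-W\sim N(0,cI_n)$, and $A$, $U-W$ and $(y,W,T)$ are independent.

Since $AY=AW$, the triple $(A,AW,U)$ is generated from $(P,Y)$. Conversely, it determines $P$, $P^\perp Y=P^\perp W$ and $PY=PU$. Therefore

$$\mathsf H(y\mid P,Y,T)=nH_T(r_0)-\mathsf I(y;AW\mid A,U,T).$$

Let $O=AW+\sqrt\kappa N_m$. Given $(y,U)$, the vector $W$ is Gaussian with covariance $I_n/(a+\lambda_0)$. Hence

$$\begin{aligned}0&\le\mathsf I(y;AW\mid A,U,T)-\mathsf I(y;O\mid A,U,T)\\&\le\mathsf I(N_m;O\mid y,A,U)\le\frac{\kappa(a+\lambda_0)}2\,\mathbb E\operatorname{tr}(AA^\top)^{-1}\le C\kappa n.\end{aligned}$$

Moreover,

$$\mathsf I(y;O\mid A,U,T)=\mathsf I(W;O\mid A,U,T)-\mathsf I(W;O\mid A,U,y).$$

Apply Lemma 2 to both terms on the right. In the notation (4), the two scalar informations are

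$$H_T(r_0)-H_T(r)-\tfrac12\log(1-t)\qquad\text{and}\qquad-\tfrac12\log(1-t).$$

Up to a constant that cancels, $\operatorname{pen}(\ell)=\frac{\ell\kappa}2-\frac\alpha2\log\frac t{1-t}$. As $\kappa\downarrow0$, each minimum then decreases to its value at $\kappa=0$. The difference of the two minima tends to $\min_t\{H_T(r_0)-H_T(r)+\frac12\operatorname{kl}(\alpha\|t)\}$, which proves (12).

**Step 2.** Proof of (a).

Let $\mathcal D$ consist of $(P,Y)$, the randomness of the procedure, and the sign $\varsigma$ attaining the minimum in $\operatorname{Err}$. Conditioning on $\mathcal D$ instead of $(P,Y)$ changes the entropy in (12) by at most $\log2$.

For $0<\vartheta\le1$, let $B_i$ be conditionally independent signs with $\mathbb E[B_i\mid y]=\vartheta y_i$. Let $T^{\epsilon,\vartheta}$ reveal each $B_i$ independently with probability $\epsilon$. For any $\mathcal G$ that is conditionally independent of these variables given $y$,

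$$\frac d{d\epsilon}\mathsf H(y\mid\mathcal G,T^{\epsilon,\vartheta})=-\sum_i\mathsf I(y_i;B_i\mid\mathcal G,T^{\epsilon,\vartheta}_{-i}).\tag{13}$$

Also $\mathsf I(y_i;B_i\mid\mathcal G)=\mathbb E\,\phi_\vartheta(\mathbb E[y_i\mid\mathcal G])$, where

$$\phi_\vartheta(x)=\sum_{k\ge1}\frac{\vartheta^{2k}(1-x^{2k})}{2k(2k-1)}.$$

Since $\phi_\vartheta$ is concave, this information decreases when $\mathcal G$ becomes more informative.

Let $M_{n,\epsilon}=\mathbb E[y_i\mid\mathcal D,T^{\epsilon,1}_{-i}]$ for a uniformly random index $i$, and put

$$\Delta_n(\epsilon)=\frac1n\big[\mathsf H(y\mid\mathcal D)-\mathsf H(y\mid\mathcal D,T^{\epsilon,\vartheta})\big].$$

For $\epsilon'\le\epsilon$, the observation $T^{\epsilon',\vartheta}$ is a degraded version of $T^{\epsilon,1}$. Integrating (13) with $\mathcal G=\mathcal D$ gives the upper bound in

$$\frac{\Delta_n(\sqrt\epsilon)-\epsilon\log2}{\sqrt\epsilon}\le\mathbb E\,\phi_\vartheta(M_{n,\epsilon})\le\frac{\Delta_n(\epsilon)}\epsilon .$$

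For the lower bound, integrate (13) over $[0,\sqrt\epsilon]$ with $\mathcal G=(\mathcal D,T^{\epsilon,1})$, and use that $T^{\epsilon,1}$ lowers the entropy of $y$ by at most $\epsilon n\log2$.

For $T=T^{\epsilon,\vartheta}$ we have $H_T(r)=\log2-I(r)-\epsilon\,\mathbb E\phi_\vartheta(\tanh(r+\sqrt rN))$. Let $M^*=\tanh(r^*+\sqrt{r^*}N)$. By (12), the uniqueness of $r^*$ and the envelope theorem, both bounds tend to $\mathbb E\phi_\vartheta(M^*)$ as $n\to\infty$ and then $\epsilon\to0$.

This holds for every $\vartheta$. So every iterated subsequential limit of $|M_{n,\epsilon}|$ has the same even moments as $|M^*|$, and hence the same law. Since $\varsigma\hat y$ is a function of $\mathcal D$,

$$\mathbb E[\operatorname{Err}(\hat y,y)]\ge\frac{1-\mathbb E|M_{n,\epsilon}|}2\to\frac{1-\mathbb E|M^*|}2=\Phi(-\sqrt{r^*}).$$

**Step 3.** Proof of (b).

Write $Y=y+\sigma P^\perp\zeta+x^{-1}P\zeta$, where $x=\sqrt{r_0}$ and $\zeta\sim N(0,I_n)$ is independent of $(y,P)$. Regard $x$ as a variable in $(0,\sqrt a)$. With $d=y-y'$, define

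$$F(x)=\frac1n\log\sum_{y'\in\{\pm1\}^n}\exp\Big\{\tfrac12\|\zeta\|^2-\tfrac12\big\|\zeta+\sqrt a\,P^\perp d+xPd\big\|^2\Big\}.$$

Then $F(x)$ is $-1/n$ times the log posterior probability of $y$. By (12),

$$\mathbb EF(x)\to f(x):=\max_t\big\{\log2-I(ta+(1-t)x^2)-\tfrac12\operatorname{kl}(\alpha\|t)\big\}.$$

The conditional law of $F(x)$ does not depend on $y$. Since $\|d\|\le2\sqrt n$, the function $F(x)$ is $O(n^{-1/2})$-Lipschitz in $\zeta$, and its mean over $\zeta$ is $O(1)$-Lipschitz in $P$ for the operator norm. Gaussian concentration and concentration on $SO(n)$ show that $F(x)\to f(x)$ exponentially.

The function $F(x)+2x^2$ is convex, and $f$ is differentiable at $\sqrt{r_0}$ by regularity. Comparing difference quotients gives, exponentially at $x=\sqrt{r_0}$,

$$xF'(x)\to xf'(x)=-r_0(1-t^*)\operatorname{mmse}(r^*).$$

Let $\hat\zeta=\mathbb E[P\zeta\mid P,Y]$. Direct differentiation gives

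$$nxF'(x)=\hat\zeta^\top P\zeta-\mathbb E[\|P\zeta\|^2\mid P,Y].$$

For sequences bounded in $L^2$, conditional expectation preserves exponential convergence, by Cauchy–Schwarz and Markov's inequality. Hence $\hat\zeta^\top P\zeta/n$ converges exponentially to $\gamma-r_0(1-t^*)\operatorname{mmse}(r^*)$. So does its conditional expectation $\|\hat\zeta\|^2/n$.

Given $P$, we have $u=cxP\zeta+u'$, where $u'$ is centered Gaussian with bounded covariance and independent of $(y,\zeta)$. Thus $\hat u=cx\hat\zeta$, and both quantities in (b) converge exponentially to

$$c^2r_0\big[\gamma-r_0(1-t^*)\operatorname{mmse}(r^*)\big].$$

The equation $\Psi'(r^*)=0$ reads $(a-r_0)(1-t^*)\operatorname{mmse}(r^*)=\alpha(a+\lambda_0)/\ell^*-\gamma$. Using $cr_0=a/(a+\lambda_0)$ and $a-r_0=a^2/(a+\lambda_0)$, the limit simplifies to $\gamma c-\alpha/\ell^*=\tau^2-\alpha/\ell^*$. ∎

## 4 A Screening Method Based on Both Means and Covariances

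The procedure in Section 2 takes exponential time. Marginal screening cannot replace it, because for small $b$ every single feature may be almost exactly normal. We instead screen the residual of each feature after regression on all the others. This is a sample version of the innovated transformation of [10]. Although $\Omega$ cannot be estimated consistently in operator norm when $p\asymp n$, we show that the noise only multiplies the excess kurtosis of these residuals by a known factor.

For a number $L$, let $\Theta_L$ be the subset of $\Theta(s,a,b)$ on which

$$\sum_j|\theta_j|\sqrt{\Omega_{jj}}\le L,\qquad\sum_{j\in S}\big|(\Sigma_{SS}^{-1}\theta_S)_j\big|\sqrt{\Sigma_{jj}}\le L.\tag{14}$$

Suppose that $\Sigma_{SS}$ and $\Omega_{SS}$, rescaled to unit diagonal, have eigenvalues bounded away from zero. Then Cauchy–Schwarz gives (14) with $L=O(\sqrt s)$, with no further condition on $\Sigma$.

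Let $\mathcal M(\lambda)$ be the minimum mean squared error for $W_1$ given $\sqrt\lambda\,W_1+N$. Define

$$\ell_0=\frac\alpha{1+\sigma^2},\qquad\ell_{\nu+1}=\frac{\alpha}{\mathcal M(\lambda_0+\ell_\nu)},\qquad \eta_\nu(k)=\frac{k+a\tanh\big(ak/(a+\lambda_0+\ell_\nu)\big)}{a+\lambda_0+\ell_\nu}.$$

Lines 3 and 4 below follow the direct $\ell_1$ approach of [3], and line 7 is approximate message passing with side information [13]. One observation is spent on centering and is labeled arbitrarily.

---
**Algorithm 1** Clustering by residual screening

---
**Input:** The data, the numbers $a,b,\gamma,L$, and the number of iterations $\bar\nu$.

**Output:** The estimated labels $\hat y$.

1. Form $X$ as in (8), and $\hat\Lambda=X^\top X/n$. For $v\in\mathbb R^p$ let $\xi(v)=\sqrt{n(n-p)}\,X(X^\top X)^{-1}v$, $Q(v)=\|\xi(v)\|^2/n$, and
$$K(v)=\Big[\frac{\big(3Q(v)^2-n^{-1}\sum_i\xi_i(v)^4\big)_+}{2(1-p/n)^2}\Big]^{1/4}.$$
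2. Let $v_j=e_j/\sqrt{Q(e_j)}$, let $j_0$ maximize $K(v_j)$, and put $d_j=\frac12[K(v_{j_0}+v_j)-K(v_{j_0}-v_j)]$.
3. Let $\hat\theta=\sum_jx_jv_j$, where $x$ minimizes $Q(\sum_jx_jv_j)-2\sum_jx_jd_j$ over $\|x\|_1\le2L$. Let $\hat P$ project onto $X\hat\theta^\perp$.
4. If $b>0$, let $\hat w$ minimize $w^\top\hat\Lambda w-2w^\top\hat\theta$ over $\sum_j|w_j|\hat\Lambda_{jj}^{1/2}\le L\sqrt{1+a}$. If $b=0$, let $\hat w=\hat\Lambda^{-1}\hat\theta$. Put $Y=X\hat w/(\hat w^\top\hat\theta)$.
5. If $b>0$, draw $g\sim N(0,I_n)$ and put $U=Y+\sqrt{\hat c}\,\hat Pg+\sqrt c\,\hat P^\perp g$, where $\hat c=(1+1/b-\|Y\|^2/n)_+/\gamma$. If $b=0$, put $U=0$.
6. Let $m=n-p+1$ and $A=(A_0A_0^\top)^{1/2}E^\top$. Here $A_0$ is $m\times n$ with i.i.d. $N(0,1/m)$ entries, and the columns of $E$ are a uniformly random orthonormal basis of $\ker\hat P$.
7. Start from $x^0=0$ and $\rho^0=AY$. For $\nu=0,\dots,\bar\nu$, compute
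$$k^\nu=\ell_\nu(x^\nu+A^\top\rho^\nu)+\lambda_0U,\qquad x^{\nu+1}=\eta_\nu(k^\nu),$$
$$\rho^{\nu+1}=A(Y-x^{\nu+1})+\frac{\ell_\nu}m\sum_i\eta_\nu'(k_i^\nu)\,\rho^\nu.$$
8. Return $\hat y=\operatorname{sign}(k^{\bar\nu})$.

---

Both optimization problems are convex, and it suffices to solve them to additive accuracy $1/n$. The algorithm therefore uses polynomially many arithmetic operations.

**Theorem 3** *Fix $0\le b<a$. Let $p/n\to\gamma\in(0,1)$ and $L=n^\kappa$ with $0<\kappa<1/8$. Let $r_-$ be the smallest critical point of $\Psi$. Then $r_->b$, and Algorithm 1 satisfies*

$$\limsup_{\bar\nu\to\infty}\ \limsup_{n\to\infty}\ \sup_{\Theta_L}\mathbb E[\operatorname{Err}(\hat y,y)]\le\Phi(-\sqrt{r_-}).$$

*If $r_-$ is the unique minimizer of $\Psi$, this is the limiting minimax error over $\Theta_L$ among all procedures. This is the case for all $a,b$ when $\gamma\le1/4$.*

*Proof:* The prior in the proof of Theorem 1 has $s=1$ and satisfies (14) with $L=\sqrt a$. So the lower bound holds over $\Theta_L$. In view of Lemma 1, only the displayed inequality remains. We argue along an arbitrary sequence of parameters. Let $\delta_n=n^{-1/2}(\log n)^C$ and $\alpha_n=1-p/n$.

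**Step 1.** Whp, simultaneously for all $2$-sparse $v$ with $\|v\|_{\Lambda^{-1}}=1$,

$$Q(v)=1+O(\delta_n),\qquad K(v)=|v^\top\Lambda^{-1}\theta|+O(\delta_n^{1/4}).\tag{15}$$

It suffices to prove this on a fixed two-dimensional subspace with probability $1-O(n^{-3})$. The map $\xi$ is unchanged under $(X,v)\mapsto(XM^\top,Mv)$. We may therefore assume that $\Lambda=I_p$, that $\theta$ is parallel to $e_1$, and that the subspace lies in the span of $e_1,e_2,e_3$.

Let $F$ consist of the first three columns of $X$, and let $\Pi$ project onto the orthogonal complement of the other columns. Then $\Pi$ is uniform of rank $n-p+3$ and independent of $F$. Identifying $v$ with its first three coordinates,

$$X(X^\top X)^{-1}v=\Pi F(F^\top\Pi F)^{-1}v.$$

With the required probability, $F^\top F=n(I_3+O(\delta_n))$ and $F^\top\Pi F=n(\alpha_nI_3+O(\delta_n))$. Thus $\Pi F=F(\alpha_nI_3+O(\delta_n))+H$, where $F^\top H=0$ and $H^\top H=n(\alpha_n(1-\alpha_n)I_3+O(\delta_n))$.

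Given $F$, the law of $H$ is invariant under rotations that fix the columns of $F$. So the frame $H(H^\top H)^{-1/2}$ can be generated by projecting an independent standard Gaussian $n\times3$ matrix $\Gamma$ off $F$ and orthonormalizing. It follows that

$$\xi(v)=F\big(\sqrt{\alpha_n}\,I_3+O(\delta_n)\big)v+\Gamma\big(\sqrt{1-\alpha_n}\,I_3+O(\delta_n)\big)v.$$

Apart from the shift $\bar y=O(\delta_n)$, the rows of $(F,\Gamma)$ are i.i.d. and sub-Gaussian. Their empirical moments of order at most four are thus within $O(\delta_n)$ of the population moments. Without the shift, each entry of $\sqrt{\alpha_n}Fv+\sqrt{1-\alpha_n}\,\Gamma v$ has variance one and equals $\sqrt{\alpha_n}(v^\top\theta)y_i$ plus an independent normal variable. Its fourth moment is $3-2\alpha_n^2(v^\top\theta)^4$, and (15) follows.

**Step 2.** Consistency of $\hat\theta$ and $\hat w$.

For real $x,x'$ we have $\frac12(|x+x'|-|x-x'|)=\operatorname{sign}(xx')\min(|x|,|x'|)$. By (15), homogeneity and the choice of $j_0$, there is one sign $\varsigma$ such that

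$$d_j=\varsigma\,v_j^\top\Lambda^{-1}\theta+O(\delta_n^{1/4})\quad\text{for all }j.$$

The rest of the proof applies equally to $(y,\theta)$ and to $(-y,-\theta)$, so we take $\varsigma=1$.

By polarization, the objective in line 3 at $v=\sum_jx_jv_j$ equals

$$\|v-\theta\|^2_{\Lambda^{-1}}-\|\theta\|^2_{\Lambda^{-1}}+O(L^2\delta_n+L\delta_n^{1/4})$$

uniformly on the feasible set. The remainder vanishes because $\kappa<1/8$. By (14) and $\Lambda^{-1}\preceq\Omega$, the vector $\theta$ is feasible whp. Hence $\|\hat\theta-\theta\|_{\Lambda^{-1}}\to0$ in probability.

Let $b>0$. Let $w^\circ$ minimize $f(w)=w^\top\Lambda w-2w^\top\theta$ over the deterministic set

$$\mathcal K=\Big\{w:\sum_j|w_j|\Lambda_{jj}^{1/2}\le L\sqrt{1+a}\Big\}.$$

Since $\Lambda_{jj}\le(1+a)\Sigma_{jj}$, this set contains $\Lambda_{SS}^{-1}\theta_S$ by (14). Thus $f(w^\circ)\le-b/(1+b)$. This implies $\operatorname{snr}(w^\circ)\ge b$ and keeps $\theta^\top w^\circ$ away from zero.

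The feasible set in line 4 lies between $(1-o_P(1))\mathcal K$ and $(1+o_P(1))\mathcal K$. On $2\mathcal K$, the empirical objective differs from $f(w)$ by $O_P(L^2\delta_n)+o_P(1)\|w\|_\Lambda$. Since $f(w)\ge f(w^\circ)+\|w-w^\circ\|_\Lambda^2$ on $\mathcal K$, we get $\|\hat w-w^\circ\|_\Lambda\to0$ in probability.

**Step 3.** Coupling with a Gaussian linear model.

The space $X\hat\theta^\perp$ is the orthogonal complement of $\xi(\hat\theta)$ in the column space of $X$. By (9) and Step 2, the angle between $\xi(\hat\theta)$ and $\xi(\theta)$ tends to zero. So a rotation within $o_P(1)$ of the identity carries $V$ to $X\hat\theta^\perp$. We can therefore couple $A$ with a Gaussian matrix $A^\circ$ that has kernel $V$ and is independent of the data given $V$, so that $\|A-A^\circ\|=o_P(1)$.

If $b>0$, put $w=w^\circ/(\theta^\top w^\circ)$. If $b=0$, put $w=\hat\Lambda^{-1}\theta/(\theta^\top\hat\Lambda^{-1}\theta)$. In both cases $\|Y-Xw\|=o_P(\sqrt n)$, and $Xw=W-\bar y1_n+u$ with $u\in V$. Hence $\|AY-A^\circ W\|=o_P(\sqrt n)$.

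If $b>0$, then $w$ is deterministic and $\tau_w^2:=\|w\|_\Sigma^2-1/a\le\tau^2$. Also $\hat c=c_w+o_P(1)$, where $c_w=(\tau^2-\tau_w^2)/\gamma$. Given $V$, the vector $u+\sqrt{c_w}Pg$ is spherically symmetric in $V$ and independent of $(y,z)$. Its squared length is $n\tau^2+o_P(n)$. It can thus be coupled within $o_P(\sqrt n)$ of an $N(0,cP)$ vector. Consequently $\|U-U^\circ\|=o_P(\sqrt n)$, where $U^\circ-W\sim N(0,cI_n)$ is independent of $(y,z,A^\circ)$.

The functions $\eta_\nu$ and $\eta_\nu'$ are Lipschitz, and $\|A^\circ\|=O_P(1)$. Replacing $(A,AY,U)$ by $(A^\circ,A^\circ W,U^\circ)$ therefore changes each fixed iterate by $o_P(\sqrt n)$.

For the latter inputs we use Theorem 2.1 of [13]. It applies to a Gaussian design with i.i.d. square-integrable pairs of signal and side information, and to Lipschitz posterior-mean denoisers, which here are the $\eta_\nu$. With zero measurement noise, it states that the empirical law of the coordinates of $(x^\nu+A^{\circ\top}\rho^\nu,W,U^\circ)$ converges in probability to the law of $(W_1+N/\sqrt{\ell_\nu},W_1,U_1^\circ)$. When $b=0$, the side information is omitted.

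Given $(W,U^\circ,A^\circ)$, the labels are independent with means $\tanh(aW_i)$. It follows that $k^\nu/(\lambda_0+\ell_\nu)$ is asymptotically $y$ plus independent normal noise of variance $1/r_\nu=1/a+1/(\lambda_0+\ell_\nu)$, in the sense of empirical laws. The error of its sign tends to $\Phi(-\sqrt{r_\nu})$ in probability.

Finally, the map $\ell\mapsto\alpha/\mathcal M(\lambda_0+\ell)$ is continuous, increasing and bounded below by $\ell_0$. So $\ell_\nu$ increases to its smallest fixed point. By (5), the fixed points correspond exactly to the critical points of $\Psi$. Thus $r_\nu\to r_-$. ∎

The bound in Theorem 3 does not always match Theorem 1. If $\alpha<(\rho-b)\operatorname{mmse}(\rho)$ for some $\rho>b$, then $r_-<\rho$ for all large $a$, while the minimizers of $\Psi$ tend to infinity with $a$. We do not know whether a polynomial-time method can close this gap.

The least favorable covariance matrices in Theorem 1 are badly conditioned, so the threshold $\gamma=1$ is a statement about unrestricted $\Sigma$. The exact error under a bound on the condition number, and for more than two clusters, is left for future work.
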